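# Bounds on Probabilities of Causation From Merged Datasets: A Proof By Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of Causation measure how often a treatment is responsible for an outcome, and data usually determine them only up to an interval. Sani and Mastakouri showed that this interval can be narrowed using an external dataset that records the outcome but not the treatment. They derive their symbolic bounds by row reduction and a long case analysis. We give a short, self-contained proof of their most general theorem, which allows a second treatment with any finite number of levels and observed confounding in the external dataset. Validity follows from writing one linear constraint in two ways. Optimality of both bounds follows from a single exchange of probability between two levels of the second treatment. The proof also shows that every value between the bounds is attained by a causal model.

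## 1 Introduction

A court assessing liability, or a regulator assessing a side effect, needs to know whether an outcome would have occurred without the treatment. Probabilities of Causation (Pearl 2009) make this question precise. They depend on two potential outcomes of the same individual, so even a randomized trial typically only bounds them.

Tian and Pearl (2000) found the sharp bounds for a binary treatment and outcome. Dawid, Musio, and Murtas (2017) narrowed them using a covariate recorded together with the treatment. More recently, Xie and Li (2026) handled several covariates that are each recorded with the treatment but not with one another. The problem considered here is different. A *target* trial records a drug $X$ and an adverse event $Z$. An *external* study records a genotype $Y$ and the same event, but not who took the drug. Thus $X$ and $Y$ are never observed together.

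For binary $Y$, Gresele et al. (2022, Proposition 4) showed that the external study cannot raise the lower bound. Sani, Mastakouri, and Janzing (2023) obtained symbolic bounds when an external conditional probability is $0$ or $1$. The general bounds are due to Sani and Mastakouri (2023), cited below as SM, and theirs is the only proof we know. It row-reduces the constraints by induction on the number of levels and establishes more than twenty auxiliary lemmas. It then optimizes case by case, according to where each external outcome rate lies relative to two thresholds.

None of these steps is needed. We take an optimizer, which exists by compactness, and show that if it missed the claimed value, a small exchange between two levels of $Y$ would improve it.

**Structure and Contributions** The model is fixed in §2, and the classical bounds are recalled in §3. In §4 we state the theorem, first without and then with observed confounding. The statements cover SM's Theorems 1, 2, 3 and 6, including the exact solution of the optimization problems that define their bounds. The origins of the ingredients are discussed in §5. Our contribution is the proof, which is given in full in the Appendix and relies on no result of SM.

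## 2 Preliminaries

We use structural causal models (SCMs) with mutually independent noise variables (Pearl 2009). The treatment $X$ and outcome $Z$ are binary. The second treatment or covariate $Y$ takes values in $\{0,\dots,N\}$, and the covariate $C$ takes values in $\{0,\dots,M\}$. The assumptions are those of SM.

1. In the target model, with distribution $P^T$, the variables $X,Y,C$ have no parents, and $Z$ is a function of them and of a noise variable $U_Z$.
2. The external model, with distribution $P^E$, has the same form, except that $C$ may be a parent of $X$.
3. The models share $P(Y)$, $P(C)$ and the interventional distribution $P(Z_{x,y,c})$, which equals $P(Z\mid x,y,c)$ in both.
4. Every level of $Y$ and $C$ has positive probability. The numbers $p_x=P^T(X=1)$ and $q_c=P^E(X=1\mid C=c)=p_x+\delta_X^c$ lie in $(0,1)$.

We are given $P^T(Z,X,C)$, $P^E(Z,Y,C)$ and the parameters $\delta_X^c$. A pair of models is *admissible* if it satisfies these assumptions and reproduces the given quantities. In particular, the true pair is admissible. We write $t^+=\max\{0,t\}$.

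## 3 Probabilities of Causation

Let $Z_1$ and $Z_0$ be the potential outcomes under $do(X=1)$ and $do(X=0)$ in the target model. The Probability of Necessity and Sufficiency is

$$PNS=P^T(Z_1=1,\ Z_0=0).$$

Bounds on $PNS$ are *sharp* if every value between them, endpoints included, occurs in some admissible pair.

Until §4.2 we take $C$ to be constant. Unrecorded covariates independent of $(X,Y)$ are absorbed into $U_Z$. Put $p_{zx}=P^T(Z=z\mid X=x)$, $w_i=P(Y=i)$, and

$$a_i=P(Z=1\mid X=1,Y=i),\qquad b_i=P(Z=1\mid X=0,Y=i).$$

We call $(a,b)$ the *kernel*. The target dataset alone gives the Tian–Pearl bounds $(p_{11}-p_{10})^+\le PNS\le\min\{p_{11},p_{00}\}$. If the kernel were known, we could use the bounds of Dawid, Musio, and Murtas (2017),

$$\Delta(a,b)\le PNS\le p_{11}-\Gamma(a,b), \tag{1}$$

where

$$\Delta(a,b)=\sum_i w_i(a_i-b_i)^+,\qquad \Gamma(a,b)=\sum_i w_i(a_i+b_i-1)^+ .$$

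These are the Fréchet (1935) bounds averaged over $Y$. For completeness we reprove them as Lemma 3.

## 4 Merging Target and External Datasets

### 4.1 Randomized Treatment in Both Datasets

Let $q=P^E(X=1)=p_x+\delta_X$ and $e_i=P^E(Z=1\mid Y=i)$. In both models $X$ and $Y$ are independent. Averaging over $X$ in the external model, and over $Y$ in the target model, gives

$$qa_i+(1-q)b_i=e_i\ \text{ for all } i,\qquad \sum_i w_ia_i=p_{11},\qquad \sum_i w_ib_i=p_{10}. \tag{2}$$

Let $K$ be the set of solutions of (2) with all $a_i,b_i\in[0,1]$. These are exactly the kernels that reproduce both datasets. The set $K$ is compact, and it is nonempty because it contains the true kernel. SM define their bounds as the most conservative values of (1) over $K$.

Put $m=\min\{q,1-q\}$ and

$$\phi_i=\frac{(e_i-(1-m))^+}{m},\qquad \theta_i=\frac{(m-e_i)^+}{m},\qquad \Phi=\sum_i w_i\phi_i,\qquad \Theta=\sum_i w_i\theta_i .$$

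The summands $w_i\phi_i$ and $w_i\theta_i$ are SM's $\Phi_{i,\delta_X}$ and $\Theta_{i,\delta_X}$.

**Theorem 1.** *For every $N$ and every $q\in(0,1)$,*

$$\min_K\Delta=(p_{11}-p_{10})^+, \tag{3}$$

$$\min_K\Gamma=\max\{\Phi,\ p_{11}-p_{00}+\Theta\}. \tag{4}$$

*Consequently,*

$$(p_{11}-p_{10})^+\ \le\ PNS\ \le\ \min\{p_{11}-\Phi,\ p_{00}-\Theta\}, \tag{5}$$

*and these bounds are sharp.*

This gives SM's Theorem 3. Their Theorem 2 is the case $\delta_X=0$, and their Theorem 1 further takes $N=1$.

### 4.2 Observed Confounding in the External Dataset

Now let $C$ have any finite number of levels. A subscript $c$ indicates that a quantity from §3 or §4.1 is computed conditionally on $C=c$. Thus $\Phi_c$ and $\Theta_c$ use $q_c=p_x+\delta_X^c$ in place of $q$, and $P^E(Z=1\mid Y=i,C=c)$ in place of $e_i$.

**Theorem 2.** *Under the assumptions of §2,*

$$\sum_c P(c)\,(p_{11c}-p_{10c})^+\ \le\ PNS\ \le\ \sum_c P(c)\min\{p_{11c}-\Phi_c,\ p_{00c}-\Theta_c\}. \tag{6}$$

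*These bounds are sharp. They equal, respectively, the minimum of $\sum_cP(c)\Delta_c$ and the maximum of $\sum_cP(c)(p_{11c}-\Gamma_c)$ over all kernels $P(Z\mid X,Y,C)$ that reproduce both datasets.*

This gives SM's Theorem 6, with one misprint corrected. Their displayed lower bound subtracts $P^T(Z=0\mid X=1,C)$, whereas their proof subtracts $P^T(Z=1\mid X=0,C)$, as (6) does. The printed version would assert $1\le PNS=0$ when $Z\equiv1$.

## 5 Discussion

**Origins of the ingredients** The bounds, and the idea of optimizing (1) over $K$, belong to SM. The first constraint in (2) is the accounting identity of ecological inference, and combining it with $0\le b_i\le1$ is the method of bounds (Duncan and Davis 1953; King 1997). Our exchange is the classical $2\times2$ move on a table with fixed margins (Ryser 1957; Diaconis and Sturmfels 1998), applied to the table $P^E(Z=1,X=x,Y=i)$. SM use a related counterbalancing of terms within several of their cases. The simplification comes from applying the move at a minimizer, where failure of the claimed formula supplies exactly the slack that the move requires.

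**When merging helps** By (5), the Tian–Pearl upper bound strictly improves if and only if $\Phi>(p_{11}-p_{00})^+$ or $\Theta>(p_{00}-p_{11})^+$. The remark following SM's Theorem 1 suggests that $\Phi>0$ or $\Theta>0$ suffices, but it does not. For $q=1/4$ and all $a_i=b_i=0.9$, we have $\Phi=0.6$, yet both upper bounds equal $0.1$.

**Conclusion** One exchange between two levels of $Y$ proves both bounds optimal. The other levels are untouched, so the argument is the same for every $N$. The target assignment probability does not appear in (2), so unequal assignment mechanisms need no separate argument, and observed confounding only requires conditioning on $C$.

# Appendix

## A Proof of Theorem 1

We use two lemmas, both proved in §C. The first passes between kernels and causal models. The second is the exchange.

**Lemma 3.** *Every admissible pair satisfies (1). Conversely, for each $(a,b)\in K$, each endpoint of (1) is attained by an admissible pair in which $Z=R_{X,Y}$, where the noise $U_Z=R$ is a random binary array.*

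**Lemma 4.** *Let $(a,b)\in K$, and let $i\ne j$ satisfy $a_i>0$, $b_i<1$, $a_j<1$ and $b_j>0$. For all sufficiently small $\varepsilon>0$, the kernel remains in $K$ after the exchange*

$$(a_i,b_i)\mapsto\Big(a_i-\frac{(1-q)\varepsilon}{w_i},\ b_i+\frac{q\varepsilon}{w_i}\Big),\qquad (a_j,b_j)\mapsto\Big(a_j+\frac{(1-q)\varepsilon}{w_j},\ b_j-\frac{q\varepsilon}{w_j}\Big).$$

The functions $\Delta$ and $\Gamma$ are continuous, so each attains its minimum on $K$.

### A.1 Proof of the Upper Bound

We prove (4). Put $D=p_{11}-p_{00}=p_{11}+p_{10}-1$. The simultaneous swap $a\leftrightarrow b$, $p_{11}\leftrightarrow p_{10}$, $q\leftrightarrow1-q$ preserves the system (2) and the values of $\Gamma,\Phi,\Theta,D$. We may therefore assume $q=m\le1/2$.

Put $g_i=a_i+b_i-1$ and $\kappa=(1-2m)/m\ge0$. The constraint $ma_i+(1-m)b_i=e_i$ can be written in the two forms

$$g_i=\frac{e_i-(1-m)}{m}+\kappa(1-b_i),\qquad -g_i=\frac{m-e_i}{m}+\kappa b_i . \tag{7}$$

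The terms containing $\kappa$ are nonnegative, so $g_i^+\ge\phi_i$ and $(-g_i)^+\ge\theta_i$. Since $t^+=t+(-t)^+$ and $\sum_iw_ig_i=D$, every kernel in $K$ satisfies

$$\Gamma=\sum_iw_ig_i^+\ \ge\ \Phi,\qquad \Gamma=D+\sum_iw_i(-g_i)^+\ \ge\ D+\Theta. \tag{8}$$

Take a minimizer of $\Gamma$, and suppose both inequalities in (8) are strict. Then $g_i^+>\phi_i$ for some $i$, and $(-g_j)^+>\theta_j$ for some $j$. By (7), this forces

$$g_i>0,\quad \kappa(1-b_i)>0,\qquad\qquad g_j<0,\quad \kappa b_j>0 .$$

Hence $i\ne j$, $m<1/2$, $b_i<1$ and $b_j>0$. Moreover, $g_i>0$ gives $a_i>0$, and $g_j<0$ gives $a_j<1$. So Lemma 4 applies. The exchange lowers $w_ig_i$ by $(1-2m)\varepsilon$, and for small $\varepsilon$ it keeps $g_i$ positive and $g_j$ negative. It therefore lowers $\Gamma$ by $(1-2m)\varepsilon>0$, contradicting minimality. Thus one inequality in (8) is an equality at the minimizer, which proves (4).

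### A.2 Proof of the Lower Bound

We prove (3). On $K$,

$$\Delta=\sum_iw_i(a_i-b_i)^+\ \ge\ \Big(\sum_iw_i(a_i-b_i)\Big)^+=(p_{11}-p_{10})^+ .$$

Take a minimizer of $\Delta$, and suppose this inequality is strict. Then the differences take both signs, say $a_i>b_i$ and $a_j<b_j$. All four numbers lie in $[0,1]$, so Lemma 4 applies. The exchange lowers $w_i(a_i-b_i)$ by $\varepsilon$, and for small $\varepsilon$ it preserves both signs. It therefore lowers $\Delta$ by $\varepsilon$, contradicting minimality. This proves (3).

### A.3 Proof of Validity and Sharpness

The kernel of any admissible pair lies in $K$, so (1), (3) and (4) give (5). Applying Lemma 3 to the minimizers of $\Delta$ and $\Gamma$ gives two laws for $R$ that attain the two endpoints of (5). Both datasets and $PNS$ depend linearly on the law of $R$. Mixtures of the two laws therefore give admissible pairs attaining every intermediate value. ∎

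## B Proof of Theorem 2

Conditionally on $C=c$, the variables $X$, $Y$ and $U_Z$ are independent in both models, $Y$ has law $(w_i)$, and the external treatment probability is $q_c$. So Theorem 1 applies at each level $c$. Averaging (5) with weights $P(c)$ gives (6).

A kernel reproduces both datasets exactly when its restriction to each level $c$ lies in $K_c$. The compatible kernels thus form the product $\prod_cK_c$, and the two optimization problems separate over $c$. Their values follow from (3) and (4).

Finally, any value in the interval (6) has the form $\sum_cP(c)t_c$, with each $t_c$ in the interval (5) for level $c$. By §A.3, some random array $R^c$ reproduces the data at level $c$ and attains $t_c$. Take $U_Z=(R^0,\dots,R^M)$ with independent components, set $Z=R^C_{X,Y}$ in both models, and keep the mechanisms of $X$, $Y$ and $C$. This pair is admissible and has $PNS=\sum_cP(c)t_c$. ∎

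## C Proofs For Auxiliary Lemmas

**Proof of Lemma 3.** Given $Y=i$, the potential outcomes $Z_1$ and $Z_0$ have means $a_i$ and $b_i$, because $X$ is independent of $(Y,U_Z)$. Let $h_i=P^T(Z_1=1,Z_0=0\mid Y=i)$. The conditional law of $(Z_1,Z_0)$ is then

| $(Z_1,Z_0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(0,0)$ |
|---|---|---|---|---|
| Probability | $h_i$ | $h_i-a_i+b_i$ | $a_i-h_i$ | $1-b_i-h_i$ |

The entries sum to one, and they are nonnegative exactly when

$$(a_i-b_i)^+\le h_i\le\min\{a_i,\,1-b_i\}=a_i-(a_i+b_i-1)^+ .$$

Since $PNS=\sum_iw_ih_i$, averaging gives (1).

Conversely, given $(a,b)\in K$, set every $h_i$ to its lower limit, or every $h_i$ to its upper limit. Draw the pairs $(R_{1,i},R_{0,i})$ from the resulting tables, independently of each other and of $(X,Y)$. Set $Z=R_{X,Y}$ in both models, keeping the mechanisms of $X$ and $Y$. Both models have kernel $(a,b)$, so the pair is admissible, and its $PNS$ is the chosen endpoint of (1). ∎

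**Proof of Lemma 4.** Each of the two pairs moves by a multiple of $(1-q,\,-q)$, which preserves the first constraint in (2). The two moves cancel when weighted by $w_i$ and $w_j$, which preserves the other two constraints. The entries that decrease, $a_i$ and $b_j$, are positive, and the entries that increase, $b_i$ and $a_j$, are less than one. Hence all entries stay in $[0,1]$ for small $\varepsilon$. ∎
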